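# The Threshold for Gaussian Equivalence in Supervised Learning with Exponential Families for Intrinsically Low-dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks learn a $\beta$-Hölder function from exponential-family responses with the same error guarantees as from Gaussian responses, and these guarantees depend on the entropic dimension of the distribution $\lambda$ of the explanatory variable. We ask whether the two problems are asymptotically the same statistical experiment. For every $\lambda$ on $[0,1]^d$ and every non-Gaussian one-parameter exponential family, we find the exact smoothness threshold. The Le Cam distance between the two problems tends to zero if $2\beta>\dim_4(\lambda)$ and has upper limit one if $2\beta<\dim_4(\lambda)$. Here $\dim_4(\lambda)$ is an intrinsic dimension defined by the fourth moment of the pointwise modulus of continuity, and it does not depend on the family. It is at least every entropic dimension and at most the Minkowski dimension, and either gap can equal $d$. In particular, a problem can be learnable at an almost parametric rate and still admit no reduction to its Gaussian counterpart.

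## 1 Introduction

Much of the theory of deep learning for intrinsically low-dimensional data was developed for regression with additive Gaussian noise. For example, Nakada and Imaizumi (2020) bound the test error through the Minkowski dimension of the support of $\lambda$. Chakraborty and Bartlett (2024a) let the response follow an exponential family and replace this dimension by the smaller entropic dimension $\bar d_{2\beta}(\lambda)$. Their rate, roughly $n^{-2\beta/(2\beta+\bar d_{2\beta}(\lambda))}$, is the same for all the families they consider.

For equally spaced points in $[0,1]$, such agreement has a classical explanation. Grama and Nussbaum (1998), building on Brown and Low (1996) and Nussbaum (1996), proved that for $\beta>1/2$ the exponential-family model is asymptotically equivalent to a Gaussian regression. Every decision problem with bounded loss then has asymptotically the same risk in both models. Brown and Zhang (1998) showed that equivalences of this kind can fail at $\beta=1/2$. Ray and Schmidt-Hieber (2018) found the exact order of the distance between Poisson and Gaussian models on an interval for $1/2<\beta\le1$, and noted that the expected multivariate condition $\beta>d/2$ requires other techniques. For Gaussian responses, Reiß (2008) treated regular multivariate designs, and Jirak, Meister and Rohde (2026) recently studied additive regression.

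These results do not say which dimension should replace $d$ when $\lambda$ is singular or very uneven. The entropic dimension is a natural guess. The condition $2\beta>\bar d_{2\beta}(\lambda)$ gives an estimator with $\mathbb L_2(\lambda)$-error $o(n^{-1/4})$, which is the accuracy that equivalence proofs traditionally need. We show that this guess is wrong. Thin regions contribute little to the test error, but they hold few observations, so the response distribution does not average out there. What matters is accuracy $n^{-1/4}$ in $\mathbb L_4(\lambda)$. The main results are the following.

- Theorem 4 identifies the critical smoothness for every $\lambda$, in every dimension and for every non-Gaussian family. It assumes no density, manifold structure or doubling property.
- Theorem 5 gives a finite-sample bound on the Le Cam distance, with a constant that does not depend on $\lambda$.
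- Theorem 7 places the new dimension between the entropic and Minkowski dimensions. It equals the Minkowski dimension for a large class of measures, including all doubling measures.
- Proposition 9 shows that neither of these two notions determines the threshold in general.

Sections 2 and 3 fix the notation and the models. Section 4 states the threshold, and Section 5 relates it to the usual intrinsic dimensions. Section 6 proves the main results from lemmata whose proofs are in the appendix. Section 7 concludes.

## 2 Background

We write $A\precsim B$ if $A\le cB$ for a constant $c$ depending only on $d$, the smoothness exponents involved, the Hölder radius and the exponential family. We write $A\asymp B$ if $A\precsim B\precsim A$. The Euclidean norm is $|\cdot|$, the open $\ell_\infty$-ball is $B(x,r)$, and $\preceq$ is the semidefinite order. For $u\in(0,1]$, put $L(u)=\log(e/u)$.

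The partition of $[0,1]^d$ into dyadic cubes of side $2^{-k}$ is $\mathcal D_k$. For $Q\in\mathcal D_k$, the open concentric cube with three times the side is $3Q$.

**Definition 1 (Hölder functions).** For $f:\mathbb R^d\to\mathbb R$ with continuous derivatives up to order $\lfloor\beta\rfloor$, let
$$\|f\|_\beta=\sum_{|s|\le\lfloor\beta\rfloor}\|\partial^sf\|_\infty+\sum_{|s|=\lfloor\beta\rfloor}\sup_{x\ne y}\frac{|\partial^sf(x)-\partial^sf(y)|}{|x-y|^{\beta-\lfloor\beta\rfloor}},$$
where $|s|$ is the order of the multi-index $s$. Put $\mathscr H^\beta(C)=\{f:\|f\|_\beta\le C\}$.

**Definition 2 (Le Cam distance).** Let $\mathcal E$ and $\mathcal G$ be experiments with the same parameter set. Then $\Delta(\mathcal E,\mathcal G)$ is the supremum of the absolute difference of their Bayes risks, over all finitely supported priors, finite action sets and losses with values in $[0,1]$.

For dominated experiments on Euclidean spaces, the randomization criterion (Le Cam, 1986, Chapter 2) gives an equivalent description. The distance is the infimum of those $\epsilon$ for which a Markov kernel turns each experiment into the other with total variation error at most $\epsilon$, uniformly in the parameter.

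## 3 Learning Framework

Let $P_\theta(dy)=\exp(\theta y-\Psi(\theta))\,\nu(dy)$ be a natural exponential family on $\mathbb R$, with mean function $\mu=\Psi'$.

**A1.** The explanatory variables $x_1,\dots,x_n$ are independent draws from a fixed probability measure $\lambda$ on $[0,1]^d$.

**A2.** The parameter $f$ ranges over $\mathscr H^\beta(C)$, where $\beta,C>0$.

**A3.** The measure $\nu$ is not a point mass, and $\Psi$ is finite on an open interval containing $[-C,C]$.

After a shift of the natural parameter, A3 covers the Bernoulli, Poisson, gamma and negative binomial families. It implies that $\Psi$ is analytic near $[-C,C]$, with $\Psi''\asymp1$ there.

In the experiment $\mathcal E_n$ one observes independent pairs $(x_i,y_i)$ with $y_i\mid x_i\sim P_{f(x_i)}$. In the experiment $\mathcal G_n$ the responses are instead
$$y_i\mid x_i\sim\operatorname{Normal}\big(\Gamma(f(x_i)),1\big),\qquad \Gamma(\theta)=\int_0^\theta\sqrt{\Psi''(u)}\,du .$$
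This is the variance-stabilizing link of Grama and Nussbaum (1998), which gives the two models the same Fisher information. Write $\Delta_n=\Delta(\mathcal E_n,\mathcal G_n)$. If $\Psi$ is quadratic, then $\Delta_n=0$, so the lower bound needs one more assumption.

**A4.** The family is not Gaussian, that is, $\Psi$ is not quadratic.

## 4 The Threshold for Arbitrary Distributions

The difficulty of estimating $f(x)$ from $m$ observations is measured by a modulus of continuity (Donoho and Liu, 1991). For real $m>0$, let
$$\omega_m(x)=\sup\Big\{|g(x)|:\ \|g\|_\beta\le1,\ m\int g^2\,d\lambda\le1\Big\}.$$
This function is lower semicontinuous in $x$ and nonincreasing in $m$. It satisfies $1\wedge m^{-1/2}\le\omega_m\le1$.

**Definition 3 (Quartic dimension).** Let $\Lambda_m(\beta)=m\int\omega_m^4\,d\lambda$. The quartic dimension of $\lambda$ is
$$\dim_4(\lambda)=2\inf\Big\{\beta>0:\ \sup_{m>0}\Lambda_m(\beta)<\infty\Big\}.$$

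Thus $\dim_4(\lambda)/2$ is the smoothness beyond which $\|\omega_n\|_{\mathbb L_4(\lambda)}=O(n^{-1/4})$. The definition involves only $\lambda$.

**Theorem 4.** *Suppose A1–A3 hold.*

*(a) If $2\beta>\dim_4(\lambda)$, then $\Delta_n\to0$.*

*(b) If $2\beta<\dim_4(\lambda)$ and A4 holds, then $\limsup_n\Delta_n=1$.*

The value one is the largest possible. Below the threshold and along a subsequence, there are tasks that can be solved with probability tending to one from Gaussian responses, but only with probability tending to zero from the original responses. Part (a) rests on the following bound.

**Theorem 5.** *Under A1–A3, for every $n\ge2$,*
$$\Delta_n^2\precsim\Lambda_n^*:=\sup_{m\ge n}\ m\int\omega_m^4\,L(\omega_m)^9\,d\lambda .$$

For example, suppose that $\lambda(B(x,r))\ge cr^s$ for $x$ in the support and $r\le1$, and that $s/2<\beta\le1$. Then $\omega_m=O(m^{-\beta/(2\beta+s)})$ on the support, so $\Delta_n^2=O(n^{-(2\beta-s)/(2\beta+s)}\log^9n)$. At $s=1$ this is the exponent that appears in Grama and Nussbaum (1998) and Ray and Schmidt-Hieber (2018).

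## 5 The Threshold for Low Intrinsic Dimension

Let $\mathcal N(\epsilon;S)$ be the $\ell_\infty$-covering number of $S$. The entropic dimension below is due to Chakraborty and Bartlett (2024b).

**Definition 6 (Minkowski and entropic dimensions).** For $\alpha>0$,
$$\overline{\dim}_M(\lambda)=\limsup_{\epsilon\downarrow0}\frac{\log\mathcal N(\epsilon;\operatorname{supp}\lambda)}{\log(1/\epsilon)},\qquad
\bar d_\alpha(\lambda)=\limsup_{\epsilon\downarrow0}\frac{\log\inf\{\mathcal N(\epsilon;S):\lambda(S)\ge1-\epsilon^\alpha\}}{\log(1/\epsilon)}.$$

**Theorem 7.** *For every $\lambda$,*
$$\sup_{\alpha>0}\bar d_\alpha(\lambda)\le\dim_4(\lambda)\le\overline{\dim}_M(\lambda).$$
*All three quantities agree if there are $c,A>0$ such that*
$$\lambda(B(x,r))\ge cr^A\quad\text{for all }x\in\operatorname{supp}\lambda,\ r\le1. \tag{1}$$

The exponent $A$ in (1) can be arbitrarily large. The condition holds for every measure that is doubling on its support, including the volume measure of a compact smooth manifold and every Ahlfors regular measure.

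**Corollary 8.** *Under A1–A3, $\Delta_n\to0$ whenever $2\beta>\overline{\dim}_M(\lambda)$. If A4 and (1) also hold, then $\limsup_n\Delta_n=1$ whenever $2\beta<\overline{\dim}_M(\lambda)$.*

The next examples separate the three notions. Let $G_k$ be the set of centers of the cubes in $\mathcal D_k$.

**Proposition 9.**

*(a) Let $\lambda_p$ make the binary digits of all coordinates independent Bernoulli$(p)$ variables, with $0<p<1/2$. Then $\dim_4(\lambda_p)=d$, while $\bar d_\alpha(\lambda_p)\to0$ as $p\to0$ for each fixed $\alpha$.*

*(b) If $\lambda\propto\sum_{k\ge1}2^{-k^2}\operatorname{Unif}(G_k)$, then $\dim_4(\lambda)=d$ and $\bar d_\alpha(\lambda)=0$ for all $\alpha$.*

*(c) If $z_1,z_2,\dots$ enumerates $\bigcup_{k\ge1}G_k$ and $\lambda=\sum_i2^{-i}\delta_{z_i}$, then $\dim_4(\lambda)=0$ and $\overline{\dim}_M(\lambda)=d$.*

Consider example (b) with $\Psi(\theta)=\theta^2/2+\log\cosh\theta$, which is smooth and strongly convex. The bound of Chakraborty and Bartlett (2024a) gives deep ReLU networks a test error $O(n^{-1+\epsilon})$ for all $\beta,\epsilon>0$. Yet Gaussian equivalence fails for every $\beta<d/2$. Reweighting the same atoms as in (c) restores equivalence for every $\beta>0$.

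## 6 Proof of the Main Results

### 6.1 Localization of the Modulus

Put $\|g\|_*=\max\{\|g\|_\beta,\sqrt m\,\|g\|_{\mathbb L_2(\lambda)}\}$, so that $|g(x)|\le\omega_m(x)\|g\|_*$. The contribution of scale $2^{-k}$ is
$$\Omega_{m,k}(\beta)=\sum_{Q\in\mathcal D_k}\sup\Big\{m\int v^4\,d\lambda:\ \|v\|_*\le1,\ \operatorname{supp}v\subset3Q\Big\}.$$

**Lemma 10.** *(a) $\Omega_{m,k}(\beta)\le3^d\Lambda_m(\beta)$.*

*(b) For $\rho\in[0,1)$ and $r=4-2\rho$,*
$$\Big(m\int\omega_m^r\,d\lambda\Big)^{1/r}\precsim\sum_{k\ge0}\Big(2^{kd\rho}\,\Omega_{m,k}(\beta)^{1-\rho}\Big)^{1/r}.$$

*(c) If $0<\beta'<\beta$, then $\sup_m\Omega_{m,k}(\beta)\precsim4^{-k(\beta-\beta')}\sup_m\Omega_{m,k}(\beta')$.*

**Lemma 11.** *If $2\beta>\dim_4(\lambda)$, then $\Lambda_n^*\to0$. If $2\beta<\dim_4(\lambda)$, then $\sup_{m,k}\Omega_{m,k}(\beta)=\infty$.*

### 6.2 Proof of the Upper Bound

Following Nussbaum (1996), we convert one half of the sample at a time and use the other half to localize. We localize at a posterior draw, so that the localization error is itself a Hölder function.

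**Lemma 12 (Pilot).** *Draw $f$ from a finitely supported prior on $\mathscr H^\beta(C)$. Let $\tilde f$ be a draw from the posterior given at least $n/3$ observations from either model, and put $h=f-\tilde f$. There is $c_1\precsim1$ such that, for every $x$ and with $w=\omega_n(x)$,*
$$\mathbb P\big(|h(x)|>c_1w\sqrt{L(w)}\big)\le2w^4,\qquad \mathbb Eh(x)^2\precsim w^2L(w).$$

For a positive semidefinite $N\times N$ matrix $K$ and $t>0$, put
$$R_t=t(K+tI)^{-1},\qquad \ell_i(t)=(I-R_t)_{ii}.$$
These are the residual operator and the leverage scores of ridge regression. Each $\ell_i$ is nonincreasing, with $0\le\ell_i(t)\le1\wedge K_{ii}/t$.

**Lemma 13 (Conversion of the responses).** *There is a constant $c_2\asymp1$ with the following property. Fix $K\succeq0$, $\vartheta\in[-C,C]^N$ and $w_1,\dots,w_N\in(0,c_2]$, and put $L_i=L(w_i)$. There are Markov kernels in both directions between*
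$$\textstyle\bigotimes_iP_{\vartheta_i+h_i}\quad\text{and}\quad\bigotimes_i\operatorname{Normal}(\Gamma(\vartheta_i+h_i),1),$$
*not depending on $h$, whose squared total variation errors are at most a constant times*
$$\sum_iL_i^6\Big\{w_i^4+\big(h_i^2+(R_1h)_i^2\big)\big(\ell_i(1)+w_i^2\big)+\int_0^1(R_th)_i^2\big(\ell_i(t)+w_i^2\big)\frac{dt}t\Big\}. \tag{2}$$
*This holds for all $h\in\operatorname{range}(K)$ with $|h_i|\le c_1w_i\sqrt{L_i}$ and $|\vartheta_i+h_i|\le C$ for every $i$.*

**Lemma 14 (Random leverage scores).** *Let $h$ be as in Lemma 12. Let $x_1,\dots,x_N$ be fresh draws from $\lambda$, with $n/3\le N\le n$. Put $K_{ij}=\mathbb E_h[h(x_i)h(x_j)]$ and $L_i=L(\omega_n(x_i))$. Then*
$$\mathbb E\sum_iL_i^7\int_0^1\ell_i(t)^2\,dt\precsim\Lambda_n^*.$$

**Proof of Theorem 5.** We may assume $\Lambda_n^*\le1$. Fix a prior and a loss as in Definition 2, and split the sample into two parts of size at least $n/3$. It suffices to show that changing the response model in one part changes the Bayes risk by $\precsim\sqrt{\Lambda_n^*}$, whichever model the other part follows.

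Adjoin to the data a posterior draw $\tilde f$ based on the other part. This changes no Bayes risk. Let $x_1,\dots,x_N$ be the explanatory variables of the part being converted, and set
$$\vartheta_i=\tilde f(x_i),\qquad h_i=h(x_i),\qquad w_i=\omega_n(x_i).$$
Take $K$ as in Lemma 14. The function $h$ is independent of $x_{1:N}$, and $(h_i)_i\in\operatorname{range}(K)$ almost surely. By Lemma 12 and Markov's inequality, the remaining conditions of Lemma 13 fail with probability $\precsim n\int\omega_n^4\,d\lambda\le\Lambda_n^*$.

Condition on the other part, on $\tilde f$ and on $x_{1:N}$. The kernels of Lemma 13 are then fixed. The two conditional Bayes risks differ by at most the conditional expectation of the larger total variation error, which we bound by one when the conditions fail. By Jensen's inequality, it remains to show that (2) has expectation $\precsim\Lambda_n^*$.

Since $R_tKR_t\preceq t(I-R_t)$, we have $\mathbb E_h(R_th)_i^2\le t\ell_i(t)$. Also $\mathbb E_hh_i^2\precsim w_i^2L_i$ and $\ell_i(1)^2\le\int_0^1\ell_i(t)^2dt$. The expectation of (2) over $h$ is therefore
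$$\precsim\sum_iL_i^7\Big(w_i^4+\int_0^1\ell_i(t)^2\,dt\Big).$$
Lemma 14 completes the proof. ∎

### 6.3 Proof of the Lower Bound

The obstruction is statistical curvature in the sense of Efron (1975). In $\mathcal E_n$, the log-likelihood ratios of $\theta_0+v$ and $\theta_0-v$ against $\theta_0$ have a sum that does not depend on the responses. In $\mathcal G_n$, this sum has conditional variance of order $\sum_iv(x_i)^4$. We accumulate the discrepancy over disjoint regions, as Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018) do with other local decision problems.

Under A4, analyticity gives a point $\theta_0\in(-C/2,C/2)$ with $\Psi'''(\theta_0)\ne0$, and hence $\Gamma''(\theta_0)\ne0$.

**Lemma 15 (Curvature).** *Under A1–A4, there are $\epsilon,c_3>0$, depending only on $\Psi$ and $C$, with the following property. Let $v_1,\dots,v_M$ have disjoint supports, with $\|v_a\|_\infty\le\epsilon$ and $n\int v_a^2\,d\lambda\le\epsilon^2$. Suppose $\theta_0+\sum_at_av_a\in\mathscr H^\beta(C)$ for all $t\in\{-1,0,1\}^M$. Then*
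$$\Delta_n\ge1-c_3/\Omega,\qquad\text{where }\ \Omega=\sum_an\int v_a^4\,d\lambda .$$

**Proof of Theorem 4.** Part (a) follows from Theorem 5 and Lemma 11.

For (b), Lemma 11 gives a sequence of pairs $(m,k)$ with $\Omega_{m,k}\to\infty$. Since $\Omega_{m,k}\le3^dm$, we have $n:=\lfloor m\rfloor\to\infty$. For each $Q\in\mathcal D_k$, choose $v_Q$ attaining at least half of its supremum in $\Omega_{m,k}$. Split $\mathcal D_k$ into $3^d$ classes within which the cubes $3Q$ are disjoint, and keep the class that contributes most.

Disjointness gives $\|\sum_Qt_Qv_Q\|_\beta\precsim1$ whenever $|t_Q|\le1$, since an increment between two points involves at most two summands. After multiplication by a small constant, the functions $v_Q$ therefore satisfy the conditions of Lemma 15 with $\Omega\succsim\Omega_{m,k}$. Hence $\Delta_n\to1$ along this sequence. ∎

## 7 Conclusion

For every distribution of the explanatory variable, exponential-family regression and Gaussian regression become equivalent above smoothness $\dim_4(\lambda)/2$ and fail to do so below it. The threshold is common to all non-Gaussian families. Regions that are negligible for the test error can determine it, so learning rates based on the entropic dimension extend to problems that cannot be reduced to their Gaussian counterparts.

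Theorem 4 does not decide the boundary case $2\beta=\dim_4(\lambda)$. The conversion between the models may depend on $\lambda$ and $\beta$, and we make no claim about its computational cost.

## Appendix A Proofs of Main Lemmata

### A.1 Proof of Lemma 10

(a) Each competitor $v$ satisfies $|v|\le\omega_m\mathbf 1_{3Q}$, and each point lies in at most $3^d$ of the cubes $3Q$.

(b) Let $p=\binom{d+\lfloor\beta\rfloor}{d}$. Let $\mathcal J_Qg\in\mathbb R^p$ list the derivatives of $g$ of order at most $\lfloor\beta\rfloor$ at the center of $Q$. Give $\mathbb R^p$ the quotient norm induced by $\|\cdot\|_*$. Choose an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one, and lift its elements to functions of $\|\cdot\|_*$-norm at most $2$. This gives a linear map $T_Q$ of rank $p$ with
$$\mathcal J_QT_Qg=\mathcal J_Qg,\qquad\|T_Qg\|_*\le2p\|g\|_*.$$

Let $\chi_Q$ be a translate and dilate of a fixed smooth cutoff, with values in $[0,1]$, equal to one on $Q$ and supported in $3Q$. Let $Q'$ be the parent of $Q\in\mathcal D_k$, with $T_{Q'}=0$ if $k=0$. We claim that
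$$\|\chi_Q(T_Q-T_{Q'})g\|_*\precsim1\quad\text{whenever }\|g\|_*\le1. \tag{3}$$
The $\mathbb L_2$ bound and the case $k=0$ are immediate. For $k\ge1$, write $(T_Q-T_{Q'})g=(g-T_{Q'}g)-(g-T_Qg)$. Each term has bounded Hölder norm and a vanishing Taylor polynomial at a point of $Q'$. Its derivatives of order $j\le\lfloor\beta\rfloor$ are therefore $\precsim2^{-k(\beta-j)}$ on $3Q$. The Leibniz rule gives (3).

The functions in (3) lie in a fixed space of dimension at most $2p$. Let $(v_{Q,l})_l$ be an Auerbach basis of that space for $\|\cdot\|_*$, and put
$$F_k=\sum_{Q\in\mathcal D_k}\mathbf 1_Q\sum_l|v_{Q,l}|.$$
Along the cubes containing $x$, we have $T_Qg(x)\to g(x)$. Telescoping and (3) give $\omega_m\precsim\sum_kF_k$ on $[0,1]^d$. Moreover,
$$m\int F_k^4\,d\lambda\precsim\Omega_{m,k},\qquad m\int F_k^2\,d\lambda\precsim2^{kd}.$$
The inequalities of Hölder and Minkowski now give (b).

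(c) If $v$ is supported in $3Q$ with $Q\in\mathcal D_k$, then Taylor's theorem and rescaling give $\|v\|_{\beta'}\precsim2^{-k(\beta-\beta')}\|v\|_\beta$. So there is $A\asymp2^{k(\beta-\beta')}$ such that $Av$ is a competitor for $(\beta',m/A^2)$ whenever $v$ is one for $(\beta,m)$. Thus $\Omega_{m/A^2,k}(\beta')\ge A^2\Omega_{m,k}(\beta)$. ∎

### A.2 Proof of Lemma 11

Suppose $2\beta>\dim_4(\lambda)$, and choose $\beta'<\beta$ with $\sup_m\Lambda_m(\beta')<\infty$. By Lemma 10(a) and (c), $\sup_m\Omega_{m,k}(\beta)$ decays geometrically in $k$. For a small $\rho>0$, the series in Lemma 10(b) is then dominated by a convergent series that does not depend on $m$.

Next, $\omega_m\to0$ uniformly on $\operatorname{supp}\lambda$. Indeed, if $\|g\|_\beta\le1$ and $|g(x)|\ge\delta$, then $|g|\ge\delta/2$ on a ball around $x$ whose radius does not depend on $g$ or $x$. By compactness, the masses of such balls are bounded below over $x\in\operatorname{supp}\lambda$.

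Hence $\Omega_{m,k}\le2^{kd}\sup_{\operatorname{supp}\lambda}\omega_m^2\to0$ for each fixed $k$. Dominated convergence gives $m\int\omega_m^{4-2\rho}d\lambda\to0$, and therefore $\Lambda_n^*\to0$.

For the second claim, suppose $\sup_{m,k}\Omega_{m,k}(\beta)<\infty$. Lemma 10(c), followed by (b) with $\rho=0$, gives $\sup_m\Lambda_m(\beta'')<\infty$ for every $\beta''>\beta$. Thus $\dim_4(\lambda)\le2\beta$. ∎

### A.3 Proof of Lemma 12

We have $|g(x)|\le w\max\{\|g\|_\beta,\sqrt n\|g\|_{\mathbb L_2(\lambda)}\}$. Apply the Hahn–Banach theorem on the diagonal of the product of these two normed spaces. It gives $k\in\mathbb L_2(\lambda)$ with
$$\|k\|_{\mathbb L_2(\lambda)}\le\sqrt n\,w,\qquad\Big|g(x)-\int kg\,d\lambda\Big|\le w\|g\|_\beta\quad\text{for all }g.$$
The regression function is $\mu\circ f$ or $\Gamma\circ f$. In both cases its Hölder norm and the conditional second moment of the response are bounded.

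Put $b=\lceil32L(w)\rceil$. If $b$ exceeds the sample size, then $w^2L(w)\succsim1$, and the claim is trivial because $|h|\le2C$. Otherwise, split the sample into $b$ groups of size $\succsim n/b$. Within each group, the average of $k(x_i)y_i$ estimates the regression function at $x$ with mean squared error $\precsim w^2L(w)$.

By the inequalities of Chebyshev and Hoeffding, the median of these averages has error $\precsim w\sqrt{L(w)}$, except with probability $e^{-b/8}\le w^4$. Clipping and applying $\mu^{-1}$ or $\Gamma^{-1}$ gives an estimator of $f(x)$ with the same property.

The pairs (data, $f$) and (data, $\tilde f$) have the same law, so this estimator is equally close to $\tilde f(x)$. This proves the tail bound. The moment bound follows from it and $|h|\le2C$. ∎

### A.4 Proof of Lemma 13

The use of a martingale embedding for multivariate Gaussian approximation follows Eldan, Mikulincer and Zhai (2020). Here the driving Brownian motion is rotated in a way adapted to $K$. The rotation comes from a matrix version of the interpolation argument that compares $W_2$ with $\dot H^{-1}$ (Peyre, 2018).

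**Lemma 16.** *If $A\succeq0$ and $M+M^\top=A-I$, then there is an orthogonal matrix $O$, depending measurably on $M$, such that $|(A^{1/2}-O)z|\le2|Mz|$ for all $z$.*

*Proof.* Put $A_s=I+s(A-I)\succeq(1-s)I$. On $[0,1)$, solve $X_s'=X_sA_s^{-1}M$ with $X_0=I$. Both $X_s^\top X_s$ and $A_s$ solve the linear equation
$$Y'=M^\top A_s^{-1}Y+YA_s^{-1}M,\qquad Y_0=I,$$
so they are equal. Hence $|X_s'z|^2=(Mz)^\top A_s^{-1}Mz\le|Mz|^2/(1-s)$. The limit $X_1$ therefore exists, with $X_1^\top X_1=A$ and $|(X_1-I)z|\le2|Mz|$. Take a measurable polar decomposition $X_1=O^\top A^{1/2}$. ∎

**Step 1: One coordinate.** We drop the index $i$. Let $\sigma^2=\Psi''(\vartheta)$ and $z=\sigma h$, and let $\xi=(y-\mu(\vartheta))/\sigma$ with $y\sim P_\vartheta$. Then
$$\frac{dP_{\vartheta+h}}{dP_\vartheta}=e^{z\xi-\psi(z)},\qquad\psi(z)=\log\mathbb Ee^{z\xi}.$$
By A3, $0\le\psi(z)\precsim z^2$ on a fixed neighborhood of zero, uniformly in $\vartheta$. Choose $c_2$ so small that $\pm8z$ lie in this neighborhood.

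By Lemma 17 in Appendix C, we may take $\xi=W(T)$ with $\mathbb ET=1$ and $(\mathbb ET^r)^{1/r}\precsim r^3$. For $u\in[0,1)$, define $\tau(u)$ by $\mathbb E[T\wedge\tau(u)]=u$, and put $q(u)=\mathbb P(T>\tau(u))$. Then $\tau$ is locally Lipschitz, with $\tau'=1/q$ almost everywhere. Hölder's inequality with $r=\lceil L(q)\rceil$ gives
$$1-u\le\mathbb E[T\mathbf 1\{T>\tau(u)\}]\precsim q(u)L(q(u))^3.$$
Consequently,
$$\frac1{q(u)}\precsim\frac{L(w)^3}{1-u}\quad\text{for }u\le1-w^2. \tag{4}$$

The process $B(u)=\int_0^u\sqrt{q}\ d(W\circ\tau)$ is a standard Brownian motion on $[0,1]$ in the time-changed filtration. Define
$$a(u)=\begin{cases}\mathbf 1\{T>\tau(u)\}/q(u),&u<1-w^2,\\1,&u\ge1-w^2,\end{cases}\qquad\tilde\xi=\int_0^1\sqrt a\,dB,\qquad V=\int_0^1a\,du.$$
The process $a$ is bounded, $\mathbb Ea(u)=1$, and $0\le V\le T+1$. The variable $\tilde\xi$ is $W(T\wedge\tau(1-w^2))$ plus an independent $\operatorname{Normal}(0,w^2)$ variable. Hence $\mathbb E(\xi-\tilde\xi)^2\le4w^2$, and conditional Jensen gives $\mathbb Ee^{s\tilde\xi}\le e^{\psi(s)+s^2/2}$.

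Consider the probability densities $e^{z\xi-\psi(z)}$ and $e^{z\tilde\xi-z^2V/2}$. By the moment bounds above, their square roots equal $1+z\xi/2$ and $1+z\tilde\xi/2$, up to errors of $\mathbb L_2$-norm $\precsim z^2$. Their squared Hellinger distance is therefore
$$\precsim z^4+z^2w^2\precsim w^4L(w)^2. \tag{5}$$

Under the second density, let $b(u)$ and $s(u)^2$ be the mean and variance of $a(u)-1$. Both vanish for $u\ge1-w^2$. This density has $\chi^2$-divergence at most $\mathbb Ee^{2z\tilde\xi}-1\precsim z^2$ from the underlying measure. For $u<1-w^2$, Cauchy–Schwarz and (4) give
$$|b|\precsim|z|q^{-1/2}\precsim L(w)^2,\qquad s^2\le(1+b)/q.$$
Integrating with (4),
$$\int_0^1s^2\,du\precsim L(w)^6,\qquad\int_0^1b^2\,du\precsim w^2L(w)^5. \tag{6}$$

**Step 2: Splitting a diagonal matrix.** Let $R_0$ be the orthogonal projection onto $\ker K$, and note that $R_t'=K(K+tI)^{-2}\succeq0$. For a diagonal matrix $E$, put
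$$M(E)=\tfrac12(I-R_1)E(I+R_1)+\int_0^1R_t'ER_t\,dt+\tfrac12R_0ER_0 .$$
The integrand and its transpose add up to $(R_tER_t)'$, so $M(E)+M(E)^\top=E$.

For $h\in\operatorname{range}(K)$ we have $R_0h=0$. Since $(I-R_1)+\int_0^1R_t'\,dt\preceq I$, Cauchy–Schwarz gives, with $g=(h+R_1h)/2$,
$$|M(E)h|^2\le(Eg)^\top(I-R_1)(Eg)+\int_0^1(ER_th)^\top R_t'(ER_th)\,dt .$$

Suppose the entries of $E$ are independent, with means $b_i$ and variances $s_i^2$. For $0\preceq S\preceq I$ and any vector $y$,
$$\mathbb E(Ey)^\top S(Ey)\le\sum_iy_i^2(S_{ii}s_i^2+b_i^2).$$
As $tR_t'\preceq I-R_t\preceq I$, it follows that
$$\mathbb E|M(E)h|^2\le\sum_i\Big\{g_i^2\big(\ell_i(1)s_i^2+b_i^2\big)+\int_0^1(R_th)_i^2\big(\ell_i(t)s_i^2+b_i^2\big)\frac{dt}t\Big\}. \tag{7}$$

**Step 3: The coupling.** Carry out Step 1 independently for each coordinate, under a product measure $\mathbb P$. Put $A_u=\operatorname{diag}(a_i(u))$, $D=\operatorname{diag}(\sigma_i)$ and $z=Dh$. The matrix
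$$M_u=D^{-1}M\big(D^2(A_u-I)\big)D^{-1}$$
satisfies $M_u+M_u^\top=A_u-I$. Let $O_u$ be the orthogonal matrix given by Lemma 16. By Lévy's characterization, $Z=\int_0^1O_u^\top dB(u)$ is standard normal. Neither $Z$ nor $\xi$ depends on $h$.

Define three probability measures by their densities with respect to $\mathbb P$:
$$\mathbb P_1:\ \prod_ie^{z_i\xi_i-\psi_i(z_i)},\qquad\mathbb P_2:\ \prod_ie^{z_i\tilde\xi_i-z_i^2V_i/2},\qquad\mathbb P_3:\ e^{z\cdot Z-|z|^2/2}.$$
By (5) and subadditivity of the squared Hellinger distance, $\operatorname{TV}(\mathbb P_1,\mathbb P_2)^2\precsim\sum_iw_i^4L_i^2$.

By Girsanov's theorem, $B$ has drift $A_u^{1/2}z$ under $\mathbb P_2$ and drift $O_uz$ under $\mathbb P_3$. Therefore
$$\operatorname{KL}(\mathbb P_2\|\mathbb P_3)=\frac12\int_0^1\mathbb E_2|(A_u^{1/2}-O_u)z|^2\,du\precsim\int_0^1\mathbb E_2\big|M\big(D^2(A_u-I)\big)h\big|^2\,du .$$
The coordinates remain independent under $\mathbb P_2$. So (6), (7) and Pinsker's inequality bound $\operatorname{TV}(\mathbb P_1,\mathbb P_3)^2$ by a constant times (2).

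The density of $\mathbb P_1$ is a function of $\xi$, so the conditional law of $Z$ given $\xi$ is the same under $\mathbb P_1$ and $\mathbb P$. Likewise, the conditional law of $\xi$ given $Z$ is the same under $\mathbb P_3$ and $\mathbb P$. After affine changes of variables, these two conditional laws are kernels between $\bigotimes_iP_{\vartheta_i+h_i}$ and $\operatorname{Normal}(\Gamma(\vartheta)+z,I)$, with errors at most $\operatorname{TV}(\mathbb P_1,\mathbb P_3)$.

Finally, $|\Gamma(\vartheta_i+h_i)-\Gamma(\vartheta_i)-z_i|\precsim h_i^2$. Replacing the Gaussian mean by $\Gamma(\vartheta+h)$ thus adds a squared error $\precsim\sum_iw_i^4L_i^2$. ∎

### A.5 Proof of Lemma 14

Let $h$ take the values $h^{(j)}$ with probabilities $\pi_j$, and put $\phi(x)=(\sqrt{\pi_j}\,h^{(j)}(x))_j$. Then $K$ is the Gram matrix of the vectors $\phi(x_i)$. Fix $t\in(0,1]$, and set
$$m=n/t,\qquad y(x)=\omega_m(x)^2/t,\qquad\Sigma=N\int\phi\phi^\top d\lambda,\qquad u_i=(\Sigma+tI)^{-1/2}\phi(x_i).$$
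If $a^\top(\Sigma+tI)a\le1$, then $g=a\cdot\phi$ satisfies $\|g\|_\beta\le2C|a|\le2Ct^{-1/2}$ and $m\int g^2d\lambda\le3/t$. Hence $g(x)^2\precsim y(x)$. Maximizing over $a$ gives
$$|u_i|^2\precsim y(x_i). \tag{8}$$

Put $G=\sum_iu_iu_i^\top+t(\Sigma+tI)^{-1}$. Then $\mathbb EG=I$ and $\ell_i(t)=u_i^\top G^{-1}u_i$. Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalues below $1/2$, and let $r$ be its rank. With $\ell_i^\circ=u_i^\top\Pi G^{-1}u_i$, we have
$$\ell_i(t)\le2|u_i|^2+\ell_i^\circ,\qquad\sum_i\ell_i^\circ\le r.$$
Considering which of the two terms is larger gives
$$\ell_i(t)^2\le16(1\wedge|u_i|^4)+2\ell_i(t)\ell_i^\circ. \tag{9}$$

To bound $r$, let $F$ be the centered version of $\sum_iu_iu_i^\top\mathbf 1\{|u_i|\le1\}$, and let $H=N\,\mathbb E[u_1u_1^\top\mathbf 1\{|u_1|>1\}]$. Then $G\succeq I+F-H$, so
$$r/2\le\operatorname{tr}\big(\Pi(I-G)\big)\le\operatorname{tr}H+\sqrt r\,\|F\|_{\rm HS}.$$
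Thus $r\le4\operatorname{tr}H+4\|F\|_{\rm HS}^2$. By independence and (8),
$$\mathbb Er\le4N\,\mathbb E\big(|u_1|^2\wedge|u_1|^4\big)\precsim n\int(y\wedge y^2)\,d\lambda. \tag{10}$$

We also have $L_i^7\ell_i(t)\precsim L(t)^7$. This is clear if $w_i:=\omega_n(x_i)\ge t$. Otherwise it follows from $\ell_i(t)\le K_{ii}/t\precsim w_iL_i$. Since $L_i\le L(\omega_m(x_i))$, inequalities (8)–(10) give
$$\mathbb E\sum_iL_i^7\ell_i(t)^2\precsim n\int\big(L(\omega_m)^7+L(t)^7\big)(y\wedge y^2)\,d\lambda .$$

Now $L(t)\le2L(\omega_m)(1+\log_+y)$ and $(1+\log_+y)^9(y\wedge y^2)\precsim y^2$. The right-hand side is therefore
$$\precsim\frac n{L(t)^2}\int y^2L(\omega_m)^9\,d\lambda\le\frac{\Lambda_n^*}{t\,L(t)^2}.$$
The result follows because $\int_0^1dt/(tL(t)^2)=1$. ∎

### A.6 Proof of Lemma 15

Put the uniform prior on $t\in\{-1,0,1\}^M$, and let $\kappa_a=n\int v_a^4\,d\lambda\le\epsilon^4$. The implied constants below do not depend on $\epsilon$, provided it is small.

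In either experiment, let $\mathcal L_a^\pm$ be the log-likelihood ratio of $\theta_0\pm v_a$ against $\theta_0$. Since the supports are disjoint, the $t_a$ are independent under the posterior. The values $0$ and $\pm1$ have posterior probabilities $1/\Sigma_a$ and $e^{\mathcal L_a^\pm}/\Sigma_a$, where $\Sigma_a=1+e^{\mathcal L_a^+}+e^{\mathcal L_a^-}$.

Put $J_a=(\mathcal L_a^++\mathcal L_a^-)/2$. In $\mathcal E_n$,
$$J_a=-\sum_iD(v_a(x_i)),\qquad D(v)=\tfrac12\big(\Psi(\theta_0+v)+\Psi(\theta_0-v)\big)-\Psi(\theta_0)\ge0 .$$
Let $j_a=-n\int D(v_a)\,d\lambda\le0$, and put $U_a=j_a-J_a$ in both experiments.

For $r\in[1/2,2]$, define payoffs with values in $[-1,1]$ by
$$g_{a,r}(0)=e^{j_a},\qquad g_{a,r}(1)=-r/2,\qquad g_{a,r}(-1)=-1/(2r).$$
Set
$$H_a=\Big(\max_r\mathbb E[g_{a,r}(t_a)\mid\text{data}]\Big)_+,\qquad S=\sum_aH_a^2.$$
The arithmetic–geometric mean inequality gives
$$H_a\le(e^{j_a}-e^{J_a})_+/\Sigma_a\le(U_a)_+/\Sigma_a. \tag{11}$$
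The first inequality is an equality when $|\mathcal L_a^+-\mathcal L_a^-|\le\log4$.

We show that $S$ concentrates at different values in the two experiments, and then turn this into a decision problem.

**Step 1: Moments.** Drop the index $a$. Given $t$, each of $\mathcal L^\pm$ and $J$ is a sum of $n$ i.i.d. terms. Given also $x_i$, the $i$th terms have $\mathbb L_4$-norms $\precsim|v(x_i)|$ and $\precsim v(x_i)^2$, respectively. In $\mathcal G_n$, the latter bound follows from
$$J=\sum_i\Big\{\tfrac12(\gamma_i^++\gamma_i^-)\big(y_i-\Gamma(\theta_0)\big)-\tfrac14\big((\gamma_i^+)^2+(\gamma_i^-)^2\big)\Big\}, \tag{12}$$
where $\gamma_i^\pm=\Gamma(\theta_0\pm v(x_i))-\Gamma(\theta_0)$. Indeed, Taylor expansion and $\Gamma''(\theta_0)\ne0$ give
$$|\gamma_i^++\gamma_i^-|\asymp v(x_i)^2,\qquad\tfrac14\big((\gamma_i^+)^2+(\gamma_i^-)^2\big)=D(v(x_i))+O(v(x_i)^4). \tag{13}$$

For every $t$, the mean of $U$ is therefore $O(\kappa+n\int|v|^3d\lambda)=O(\epsilon\sqrt\kappa)$, and the means of $\mathcal L^\pm$ are $O(\epsilon^2)$. Their variances are $O(\kappa)$ and $O(\epsilon^2)$, respectively. For centered i.i.d. pairs $(A_i,B_i)$,
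$$\mathbb E\Big[\Big(\sum_iA_i\Big)^2\Big(\sum_iB_i\Big)^2\Big]\le3n^2\,\mathbb EA_1^2\,\mathbb EB_1^2+n\,\mathbb E[A_1^2B_1^2].$$
With $\eta=|\mathcal L^+|+|\mathcal L^-|+|j|$, these bounds give
$$\mathbb E[U^2\mid t]\precsim\kappa,\qquad\mathbb E[\eta^2U^2\mid t]\precsim\epsilon^2\kappa. \tag{14}$$

**Step 2: The means of $S$ differ.** Write $\mathbb E_0$ for expectation given $t_a=0$. A change of measure gives $\mathbb EH^2=\mathbb E_0[\Sigma H^2/3]$. By (11), using its equality case when $\eta\le1$, we have $|\Sigma H^2/3-U_+^2/9|\precsim\eta U^2$. So (14) and Cauchy–Schwarz give, in both experiments,
$$\mathbb EH^2=\tfrac19\mathbb E_0U_+^2+O(\epsilon\kappa). \tag{15}$$

Use the same explanatory variables in the two experiments. By (12) and (13), when $t_a=0$,
$$U^{\mathcal G}=U^{\mathcal E}+RZ+O(R^2).$$
Here $U^{\mathcal E}$ and $R\ge0$ are functions of $x_{1:n}$, with $R^2\asymp\sum_iv(x_i)^4$, and $Z$ is an independent standard normal variable. Since $\mathbb ER^4\precsim\epsilon^4\kappa$, the remainder changes $\mathbb E_0(U^{\mathcal G})_+^2$ by $O(\epsilon^2\kappa)$.

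The function $\varphi(u)=\mathbb E(u+Z)_+^2-u_+^2$ is continuous and strictly positive. For any $A>0$,
$$\begin{aligned}\mathbb E(U^{\mathcal E}+RZ)_+^2-\mathbb E(U^{\mathcal E})_+^2&\ge\min_{|u|\le A}\varphi(u)\ \mathbb E\big[R^2\mathbf 1\{|U^{\mathcal E}|\le AR\}\big]\\&\ge\min_{|u|\le A}\varphi(u)\,\big(\mathbb ER^2-A^{-2}\,\mathbb E(U^{\mathcal E})^2\big).\end{aligned}$$
For a large constant $A$, this is $\succsim\kappa$. Now fix $\epsilon$ small enough and sum (15) over $a$. For some constant $\delta>0$,
$$\mathbb E_{\mathcal G}S-\mathbb E_{\mathcal E}S\ge4\delta\Omega,\qquad\mathbb E_{\mathcal G}S\precsim\Omega. \tag{16}$$

**Step 3: Concentration.** Deleting observation $i$, with the constants $j_a$ held fixed, affects only the term whose support contains $x_i$. Mark the resulting quantities by $(i)$. The variable $H_a$ is a Lipschitz function of $(\mathcal L_a^+,\mathcal L_a^-)$, so (11) gives
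$$\big|H_a^2-(H_a^{(i)})^2\big|\precsim\big(|U_a^{(i)}|+|U_a-U_a^{(i)}|\big)\sum_\pm\big|\mathcal L_a^\pm-\mathcal L_a^{\pm,(i)}\big|.$$
Given $t$, the variable $U_a^{(i)}$ is independent of observation $i$ and has second moment $\precsim\kappa_a$. The Efron–Stein inequality yields
$$\operatorname{Var}(S\mid t)\precsim\sum_an\int(\kappa_av_a^2+v_a^6)\,d\lambda\precsim\Omega .$$
Also, $\mathbb E[S\mid t]=\sum_a\mathbb E[H_a^2\mid t_a]$ is a sum of independent terms of size $O(\kappa_a)$. Hence $\operatorname{Var}S\precsim\Omega$ in both experiments.

Let $s_0$ be the midpoint of the two means in (16). Except with probability $O(1/\Omega)$, we have $S\le s_0-\delta\Omega$ in $\mathcal E_n$, and $s_0+\delta\Omega\le S\precsim\Omega$ in $\mathcal G_n$.

**Step 4: The decision problem.** An action consists of stakes $p_a\in[0,1]$ and numbers $r_a\in[1/2,2]$. Its score is
$$Y=\sum_a\big(2p_ag_{a,r_a}(t_a)-p_a^2\big),$$
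and its loss is $\mathbf 1\{Y\le s_0\}$. Only finitely many loss vectors occur, so this is a finite decision problem.

Put $\rho=\sum_a(p_a-H_a)^2$. The posterior mean of $Y$ is at most $S-\rho$. Its posterior variance is at most $4\sum_ap_a^2\le8(S+\rho)$.

In $\mathcal E_n$, on the event of Step 3, Chebyshev's inequality shows that every action satisfies
$$\mathbb P(Y>s_0\mid\text{data})\le\frac{8(S+\rho)}{(\delta\Omega+\rho)^2}\precsim\frac1\Omega .$$

In $\mathcal G_n$, choose $p_a=H_a$ and a maximizing $r_a$. The posterior mean is then exactly $S$. On the event of Step 3,
$$\mathbb P(Y\le s_0\mid\text{data})\le\frac{4S}{(\delta\Omega)^2}\precsim\frac1\Omega .$$
The two Bayes risks therefore differ by at least $1-c_3/\Omega$. ∎

## Appendix B Proofs of the Dimension Results

A rescaled bump function shows that, for $r\le1$,
$$\omega_m(x)\succsim r^\beta\quad\text{whenever}\quad m\,r^{2\beta}\lambda(B(x,r))\precsim1. \tag{17}$$

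### B.1 Proof of Theorem 7

Each competitor in $\Omega_{m,k}$ has $\|v\|_\infty\precsim2^{-k\beta}$. Hence $\Omega_{m,k}\precsim4^{-k\beta}\mathcal N(2^{-k};\operatorname{supp}\lambda)$. If $2\beta>\overline{\dim}_M(\lambda)$, this decays geometrically, and Lemma 10(b) with $\rho=0$ gives $\sup_m\Lambda_m(\beta)<\infty$. This proves the upper bound.

For the lower bound, suppose $\sup_m\Lambda_m(\beta)<\infty$ and fix $\alpha>0$. Call $Q\in\mathcal D_k$ *dominant* if no cube of $\mathcal D_k$ touching it has mass greater than $2\lambda(Q)$. Let $N_q$ be the number of dominant cubes with mass in $(q,2q]$. Applying (17) on these cubes, with $r=2^{-k}$ and $m=4^{k\beta}/q$, gives $\Lambda_m\succsim N_q4^{-k\beta}$. So $N_q=O(4^{k\beta})$, uniformly in $q$.

Start from any cube of mass at least $2^{-k(\alpha+d)}$, and repeatedly move to a touching cube with more than twice the mass. This reaches a dominant cube within $k(\alpha+d)$ steps. The final mass lies in one of $O(k)$ dyadic ranges, and each final cube is reached from $O(k^d)$ starting cubes. There are thus $O(k^{d+1}4^{k\beta})$ cubes of mass at least $2^{-k(\alpha+d)}$. The other cubes have total mass at most $2^{-k\alpha}$. Hence $\bar d_\alpha(\lambda)\le2\beta$.

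Finally, assume (1) and take $\alpha>A$. For small $\epsilon$, every set of mass at least $1-\epsilon^\alpha$ meets each ball $B(x,\epsilon)$ with $x\in\operatorname{supp}\lambda$. An $\epsilon$-cover of that set gives a $2\epsilon$-cover of the support. Thus $\bar d_\alpha(\lambda)\ge\overline{\dim}_M(\lambda)$. ∎

### B.2 Proof of Proposition 9

(a) Every cube in $\mathcal D_k$ has mass at least $p^{kd}$. So (1) holds, and $\dim_4(\lambda_p)=d$. Fix $\eta\in(0,1/2)$, and let $H_2$ be the binary entropy. At most $2^{H_2(\eta)kd}$ cubes have at most $\eta kd$ digits equal to one. The remaining cubes have total mass at most $(2p^\eta)^{kd}$, which is at most $2^{-k\alpha}$ for small $p$. For such $p$, we get $\bar d_\alpha(\lambda_p)\le dH_2(\eta)$. Now let $\eta\downarrow0$.

(b) The levels $k\le\sqrt{\alpha\log_2(1/\epsilon)}+2$ carry mass at least $1-\epsilon^\alpha$ and contain $\epsilon^{-o(1)}$ points. So $\bar d_\alpha(\lambda)=0$. Each $x\in G_k$ has the same mass $q_k$, and $\lambda(B(x,2^{-k-1}))\le2q_k$. Taking $m=4^{k\beta}/q_k$ in (17) gives $\Lambda_m\succsim2^{k(d-2\beta)}$. Together with Theorem 7, this shows $\dim_4(\lambda)=d$.

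(c) The atoms are dense, so $\overline{\dim}_M(\lambda)=d$. For every $\beta>0$, we have $\omega_m(z_i)^2\le1\wedge(2^i/m)$. Hence
$$\Lambda_m(\beta)\le\sum_i\big(m2^{-i}\wedge2^i/m\big)\le4,$$
and $\dim_4(\lambda)=0$. ∎

## Appendix C Supporting Results from the Literature

**Lemma 17** (Skorokhod embedding; Hall and Heyde, 1980, Theorem A.1). *Let $\xi$ be centered, with finite moments of all orders. On some filtered probability space there are a Brownian motion $W$ and a stopping time $T$ such that $W(T)$ has the law of $\xi$, $\mathbb ET=\mathbb E\xi^2$, and*
$$\mathbb ET^r\le2(8/\pi^2)^{r-1}\,r!\ \mathbb E\xi^{2r}\quad\text{for all integers }r\ge1.$$
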